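# The Price of Lunch in Neural Architectures: The Exact Frontier of Expressivity, Convergence, and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Huang and Wang (2023) argued that, under a fixed parameter budget, no ReLU architecture is best in expressivity (curvature), convergence (least NNGP eigenvalue) and generalization (least NTK eigenvalue) at once. Their conclusion is qualitative and rests on one-sided bounds and experiments. We determine the trade-off exactly. We remove the output scale from each indicator and divide by its best value under the budget. For every dataset of distinct unit vectors, a triple of scores $(e,c,g)\in[0,1]^3$ is attainable as the budget grows **if and only if $e^2+c\le1$**. The best score guaranteed on all three aspects is therefore $(\sqrt5-1)/2$, and generalization can be optimized at no cost. The upper bound holds for every computational graph with $B$ parameterized layers, with an explicit $O(1/B)$ error. For $N$ inputs with minimum distance $\delta$, a conflict is present once $B\gtrsim(\log N)/\delta$, and it can vanish when $B\delta\to0$.

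## 1 Introduction

Training-free neural architecture search (NAS) ranks networks by indicators computed at initialization. When several indicators are used, one needs to know which combinations of their values can occur.

Chen et al. (2023) studied this problem for directed acyclic graphs (DAGs) whose edges are ReLU layers, skip connections or zero maps. They concluded that curvature favors deep and narrow graphs. The least eigenvalues of the neural network Gaussian process (NNGP) kernel and of the neural tangent kernel (NTK) were found to favor wide and shallow graphs. They called this conflict "no free lunch".

Their Theorems 4.4 and 4.6 are upper bounds, derived assuming that all paths into an intermediate node have equal depth (their Remark E.2). Maximizing an upper bound does not locate the optimum, and it does not measure the conflict. Two questions remain.

*Q1: How much of one aspect must be given up to gain a prescribed amount of the others?*

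*Q2: How large must the budget be before any sacrifice is needed?*

We answer both in the same architecture space, with no assumption on path depths. Our contributions are as follows.

- We compute the total curvature that a wide ReLU DAG gives to an input circle (Theorem 4.1).
- We prove a trade-off inequality for every graph and dataset, and construct graphs that attain it (Theorems 4.2 and 4.3). This gives the exact Pareto frontier (Theorem 4.5).
- We locate the budget at which the conflict begins, up to a factor $\log N$ (Theorem 4.7).

## 2 Related Works

### 2.1 Indicators for Architecture Design

Mellor et al. (2021) and Chen et al. (2021) rank architectures at initialization. Chen et al. (2022) bound the least NNGP eigenvalue of a DAG through its path depths. The closest work is Chen et al. (2023). Its Appendix B observes experimentally that combining a deep and a shallow network improves the balance, and our construction develops that idea. We know of no earlier determination of the frontier.

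### 2.2 The Three Aspects

- **Expressivity.** Poole et al. (2016) compute total curvature for chains with smooth activations. Hanin et al. (2021) compute expected length for ReLU chains. Hanin and Rolnick (2019) and Özkan and Hirsch (2026) count kinks, the latter by conditional Kac–Rice formulas. We also condition on earlier layers, but weight each kink by its angle. Lemma A.1 is a variant of the weight distribution condition of Hand and Voroninski (2018).
- **Convergence.** Infinite-width kernel calculus is standard (Cho and Saul, 2009; Jacot et al., 2018; Yang, 2020). Least eigenvalues have been bounded for chains (Nguyen et al., 2021; Karhadkar et al., 2024) and for chains with optional residual connections (Zhu et al., 2022). These works do not optimize under an expressivity constraint. Lemma B.3 uses Hadamard powers as Nguyen et al. do.
- **Generalization.** The NTK of a very deep chain degenerates (Huang et al., 2020; Terjék and González-Sánchez, 2025). We borrow the small-angle analysis of chains from Buchanan et al. (2021). The use of a kernel spike as a ridge penalty is due to Haas et al. (2023).

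## 3 The Price of Lunch in Network Architectures

This section explains the result informally. Section 4 gives the formal statements.

### 3.1 Graph Topology as a Random Path

Draw a path from the output to the input, with probability proportional to its contribution to the squared Jacobian norm. Let $\varphi_j$ be the probability that it uses layer $j$. If distinct paths use distinct sets of layers, then $\varphi_j$ is the fraction of paths through layer $j$. In that case $\sum_j\varphi_j$ is the mean topological depth of Chen et al. (2023).

### 3.2 How Topology Sets the Three Scores

**Expressivity.** Layer $j$ contributes at most $\sqrt{\varphi_j}$ units of curvature. A score $e$ therefore forces a mean depth of at least $e^2B$.

**Convergence.** Very long paths carry almost constant features, which add almost nothing to the least NNGP eigenvalue. A mean depth of $e^2B$ wastes a fraction $e^2$ of the squared Jacobian norm.

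**Generalization.** Weak skip connections from the input into a deep branch make the normalized NTK almost the identity matrix. They leave the other two scores asymptotically unchanged.

**Implications.** The frontier is attained by running a bounded-depth or slowly growing branch in parallel with a deep one. A single mixing weight moves along the whole frontier. The least NTK eigenvalue, once its scale is removed, does not conflict with expressivity.

## 4 Formal Results

Appendices A–D contain the longer proofs.

### 4.1 Problem Setup and Notation (for Section 3.1)

Consider a DAG from Chen et al. (2023, Eqs. 1–2) with $B$ parameterized edges of width $m$. We call these edges layers and call $B$ the budget. Order the layers topologically and expand the skip connections. The network becomes

$$Y_0=x,\qquad Z_j=\sum_{i<j}a_{ji}Y_i\ \ (1\le j\le B+1),\qquad Y_j=\sqrt{2/m}\,\sigma(W_jZ_j)\ \ (1\le j\le B).\tag{1}$$

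Here $\sigma$ is the ReLU, the entries of the $W_j$ are independent standard Gaussians, and $Z_{B+1}$ is the output. The integer $a_{ji}\ge0$ counts skip-only paths, and every such array comes from a DAG. Unused layers are allowed, so we may assume that no row of $(a_{ji})$ vanishes.

The data are $N\ge2$ distinct unit vectors in $\mathbb R^{n_0}$, where $n_0\ge2$. Their Gram matrix is $\mathbf K^{(0)}$ and their minimum distance is $\delta$. Inputs are embedded isometrically in $\mathbb R^m$. We assume the image is asymptotically orthogonal to $\mathbf o=m^{-1/2}(1,\dots,1)$ and, uniformly, to the coordinate vectors. A uniformly random embedding has this property with probability tending to one.

Let $f(t)=\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)/\pi$. It has nonnegative Taylor coefficients, $f(1)=1$, and $f'(t)=1-\arccos(t)/\pi$. Integrating $\arccos t\ge\sqrt{2-2t}$ and using convexity gives

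$$t+0.3(1-t)^{3/2}\le f(t)\le(1+t)/2.\tag{2}$$

As functions of the input inner product $t$, the NNGP kernel and NTK of $Z_j$ are

$$K_j(t)=a_{j0}^2t+\sum_{1\le i<j}a_{ji}^2q_if(C_i(t))+\frac1\pi\sum_{\substack{1\le i,l<j\\ i\ne l}}a_{ji}a_{jl}\sqrt{q_iq_l},\tag{3}$$

$$G_j(t)=K_j(t)+\sum_{1\le i<j}a_{ji}^2f'(C_i(t))\,G_i(t),\tag{4}$$

where $q_j=K_j(1)$ and $C_j=K_j/q_j$. The NTK includes a Gaussian linear readout and is averaged over it. Appendix A.1 verifies both limits. The last sum in (3) comes from the nonzero mean of ReLU features and is omitted by Chen et al. (2023).

Put $s_0=1$, $s_j=\sum_{i<j}a_{ji}^2s_i=K_j'(1)$, and $v_j=\sqrt{s_j/q_j}\in(0,1]$. Each $C_j$ has nonnegative Taylor coefficients and a positive linear coefficient. Hence

$$0<1-C_j(t)\le v_j^2(1-t)\qquad(-1\le t<1).\tag{5}$$

We drop the index $B+1$ for the output, and write $\mathbf K,\mathbf G$ for its kernel matrices on the data.

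The **random path** starts at $B+1$, moves from $j$ to $i<j$ with probability $p_{ji}=a_{ji}^2s_i/s_j$, and stops at $0$. Let $\varphi_j$ be the probability that it visits $j$. Its effective depth is $D=\sum_{j=1}^Bv_j\varphi_j$.

Skip connections can multiply the output by any positive integer without using parameters. We therefore use scale-free forms of the three indicators:

$$\mathcal E=\frac1B\sum_{j=1}^Bv_j\sqrt{\varphi_j},\qquad \mathcal C=\frac{\lambda_{\min}(\mathbf K)}{s},\qquad \mathcal G=\frac{\lambda_{\min}(\mathbf G)}{G(1)}.$$

They are continuous in $(a_{ji})$ and invariant under $a_{ji}\mapsto n^{j-i}a_{ji}$. Allowing real coefficients $a_{ji}\ge0$ thus changes no supremum, and we allow them from now on.

### 4.2 Expressivity of Architectures

The total curvature $\mathrm{TC}$ of a piecewise smooth curve is the integral of its curvature with respect to arc length, plus its turning angles at the kinks.

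**Theorem 4.1** (Curvature of Architectures). *Fix an architecture and let the input traverse a unit great circle at unit speed. As $m\to\infty$, in probability, the Jacobian norm $\|\partial_\theta Z\|$ tends uniformly to $\sqrt s$, and the output curve satisfies*

$$\mathrm{TC}/\sqrt m\ \longrightarrow\ 2\sqrt\pi\,B\,\mathcal E.$$

Always $\mathcal E\le1$, with equality for the chain. For $P$ parallel chains of equal depth, $\mathcal E=P^{-1/2}$.

Chen et al. (2023, Corollary 4.2) consider curvature between the kinks. That part contributes only $O(1)$ to $\mathrm{TC}$. Their Theorem 4.1 also adds Jacobian norms over paths, whereas paths through different sets of layers add in squared norm.

### 4.3 Convergence of Architectures

By Theorem 4.1, $\mathcal C$ is the least NNGP eigenvalue after rescaling the network to preserve length. Let $\Lambda_B$ be the supremum of $\mathcal C$ at budget $B$. Then $\Lambda_B$ increases to a limit $\Lambda$. The closest pair of inputs and (5) give $\Lambda\le\delta^2/2$. Lemma B.3 gives $\Lambda\gtrsim\delta^2/\log N$.

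**Theorem 4.2** (Trade-off Inequality). *Every architecture of budget $B\ge1$ satisfies $\mathcal E^2\le D/B$, and*

$$\frac DB+\frac{\mathcal C}{\Lambda}\le1+\frac{50}{B}\left(\frac{\|\mathbf K^{(0)}\|_{\rm op}}{\Lambda}\right)^{3/2},\tag{6}$$

$$\frac DB+\frac{2\,\mathcal C}{\delta^2}\le1+\frac{71}{B\delta}.\tag{7}$$

Inequality (7) uses a $2\times2$ submatrix, as earlier bounds do. Inequality (6) compares with the true optimum for the full dataset, and this is what makes the frontier exact.

### 4.4 Generalization of Architectures

Always $\mathcal G\le1$. Let $\gamma_B$ be its supremum at budget $B$. Define

$$k(t)=\frac14\sum_{i=0}^3\big(1+\sqrt{2-2t}\big)^{-i}.$$

**Theorem 4.3** (Attaining Architectures). *For every $e\in(0,1]$ and $\mu\ge0$ there are DAGs with $B$ layers and $B+O(\sqrt B)$ nodes such that, as $B\to\infty$,*

$$\mathcal E\to e,\qquad\mathcal C\to(1-e^2)\Lambda,\qquad\frac{G(t)}{G(1)}\to\frac{\mathbb 1[t=1]+\mu k(t)}{1+\mu}\quad\text{for all }t\in[-1,1].$$

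*In particular, $\liminf\mathcal G\ge1/(1+\mu)$.*

A large $\mathcal G$ alone does not guarantee a small test error. The parameter $\mu$ lets us control that error too.

**Corollary 4.4** (Test Risk). *Let the training pairs be i.i.d., with a non-atomic input law on the sphere and $\mathbb Ey^2<\infty$. Take any $e\in(0,1]$ and $\mu=N^{-4/5}$ in Theorem 4.3. As $B\to\infty$ and then $N\to\infty$, the squared-loss risk of the NTK interpolant tends in probability to the Bayes risk.*

### 4.5 The Exact Frontier

The **scores** of an architecture are $(\mathcal E,\ \mathcal C/\Lambda_B,\ \mathcal G/\gamma_B)$. Call $(e,c,g)\in[0,1]^3$ **attainable** if some sequence of architectures with $B\to\infty$ has scores whose lower limits are at least $e$, $c$ and $g$.

**Theorem 4.5** (Price of Lunch). *For every dataset, $(e,c,g)$ is attainable if and only if $e^2+c\le1$. The supremum over architectures of the smallest of the three scores tends to $(\sqrt5-1)/2$.*

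*Proof.* Necessity follows from (6), $\mathcal E^2\le D/B$ and $\Lambda_B\to\Lambda$. Sufficiency is Theorem 4.3 with $\mu=0$, since $\Lambda_B\le\Lambda$ and $\gamma_B\le1$. For $e=0$, let the parameter of that theorem tend to zero slowly. The stated constant solves $e^2+e=1$. ∎

By the node count in Theorem 4.3, the same frontier holds if graphs are limited to $(1+\varepsilon)B$ nodes, for any fixed $\varepsilon>0$.

There is also a sharp statement with no output normalization. Let $\bar\kappa$ be the limit of $m^{-1/2}\,\mathrm{TC}/\text{length}$. This is the mean curvature of the output curve in units of $\sqrt m$.

**Corollary 4.6** (Unnormalized Indicators). *Over architectures of budget $B$,*

$$\sup\ \bar\kappa^2\lambda_{\min}(\mathbf K)=(1+o(1))\frac{\Lambda B^2}{4\pi}.$$

*Proof.* Theorem 4.1 gives $\bar\kappa^2\lambda_{\min}(\mathbf K)=B^2\mathcal E^2\mathcal C/\pi$. Apply Theorems 4.2 and 4.3, and note that $e^2(1-e^2)$ has maximum $1/4$. ∎

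**Theorem 4.7** (Onset of the Conflict). *There is an absolute constant $c_1$ with the following properties.*

1. *If $B\ge c_1(\log N)/\delta$, every architecture with $\mathcal E\ge1-1/(c_1\log N)$ has convergence score at most $1/2$.*
2. *For two inputs at distance $\delta$, all three scores of the chain are at least $1-c_1B\delta$.*

## 5 Conclusion and Discussions

For large budgets, expressivity and convergence obey the law $e^2+c\le1$ on every dataset, and generalization adds no constraint. For budgets much smaller than $1/\delta$, one architecture can be nearly best in all three aspects.

The analysis has three limitations. First, the width tends to infinity before the budget does, and feature learning is not covered. Second, the frontier concerns the stated indicators. Since $s\le q\le\lambda_{\max}(\mathbf K)$, inequalities (6) and (7) also hold with $\lambda_{\min}(\mathbf K)/\lambda_{\max}(\mathbf K)$ in place of $\mathcal C$, but we do not claim they are then sharp. Third, we have not optimized the dependence of the error in (6) on the data.

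## A Expressivity

The architecture is fixed in this appendix, and $m\to\infty$.

### A.1 Propagation of Features, Tangents, and Responses

Let $W$ be a standard Gaussian $m\times m$ matrix with rows $w_l$. For a unit vector $z$, put $M_z=\sqrt{2/m}\,\mathrm{diag}(\chi)W$. Here $\chi_l=\mathbb 1[w_l\cdot z>0]$, with either value allowed when $w_l\cdot z=0$. Define

$$\Phi(z,z',a,b)=2\,\mathbb E\big[\mathbb 1[w\cdot z>0]\,\mathbb 1[w\cdot z'>0]\,(w\cdot a)(w\cdot b)\big].$$

This is a continuous function of the Gram matrix of its arguments. It equals:

- $\langle a,b\rangle$ if $z=z'$;
- $f(\langle z,z'\rangle)$ if $a=z$ and $b=z'$;
- $f'(\langle z,z'\rangle)\langle a,b\rangle$ if $a\perp z,z'$.

**Lemma A.1** (One Layer). *Fix $r$ and $\varepsilon>0$. There is $c>0$ such that, for each subspace $U$ of dimension at most $r$, the following holds with probability at least $1-c^{-1}\exp(-cm)$. For all unit vectors $z,z',a,b\in U$,*

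$$|\langle M_za,M_{z'}b\rangle-\Phi(z,z',a,b)|\le\varepsilon,\qquad\big|\langle b,M_za\rangle-\langle b,\mathbf o\rangle\langle a,z\rangle/\sqrt\pi\big|\le\varepsilon.\tag{8}$$

*Proof.* For fixed vectors, both random quantities have the displayed means. The first is an average of $m$ independent subexponential variables. The second is sub-Gaussian with variance proxy $O(1/m)$. So both concentrate, with exponentially small failure probability, for $z,z'$ in a fixed $\eta$-net and $a,b$ in an orthonormal basis of $U$. Bilinearity extends this to all $a,b$.

Let $\Pi$ be the projection onto $U$. If $\|z-z_0\|\le\eta$, the gates of $z$ and $z_0$ can differ only where $|w_l\cdot z_0|\le\eta\|\Pi w_l\|$. Hence

$$\|(M_z-M_{z_0})\Pi\|_{\rm op}^2\le\frac2m\sum_l\|\Pi w_l\|^2\,\mathbb 1\big[|w_l\cdot z_0|\le\eta\|\Pi w_l\|\big].$$

The right side concentrates exponentially, and its mean tends to zero with $\eta$. Choose $\eta$ small and use the uniform continuity of $\Phi$. ∎

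Let the input be $x(\theta)=u_0\cos\theta+u_1\sin\theta$, with $u_0,u_1$ orthonormal. Dots denote derivatives in $\theta$. Call $Y_i(\theta)$ a *feature* and $\dot Y_i(\theta)$ a *tangent*. For neuron $h$ of layer $j$, call $R_i(\theta)=\partial Y_i/\partial(Y_j)_h$, $i\ge j$, a *response*. At kinks we take one-sided values.

**Lemma A.2** (Uniform Propagation). *Put $t=\cos(\theta-\theta')$. The following hold up to errors that tend to zero in probability, uniformly in $\theta,\theta'$ and in the neuron $(j,h)$.*

1. *For distinct $i,l\ge1$, we have $\langle Y_i(\theta),\mathbf o\rangle=\sqrt{q_i/\pi}$, $\langle Y_i(\theta),Y_i(\theta')\rangle=q_if(C_i(t))$ and $\langle Y_i(\theta),Y_l(\theta')\rangle=\sqrt{q_iq_l}/\pi$. The input is orthogonal to $\mathbf o$ and to these features.*
2. *$\|\dot Y_i(\theta)\|^2=s_i$. This tangent is orthogonal to $\mathbf o$, and to all features and all other tangents at the same $\theta$.*
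3. *$R_i(\theta)$ is orthogonal to $\mathbf o$, to all features and tangents at $\theta'$, and to $R_l(\theta')$ for $l\ne i$. For $l>j$,*
$$\langle R_l(\theta),R_l(\theta')\rangle=f'(C_l(t))\sum_{j\le i<l}a_{li}^2\langle R_i(\theta),R_i(\theta')\rangle.$$

*Proof.* We add one layer $l$ at a time and condition on the earlier layers. They cut the circle into at most $(2m+1)^B$ arcs. On each arc, features have the form $a\cos\theta+b\sin\theta$ and responses are constant. The count holds because a nonzero sinusoid has at most two zeros on an arc.

Fix two arcs and a neuron $(j,h)$. The earlier features, tangents and responses on these arcs, together with $\mathbf o$ and the $h$-th coordinate vector, span a space whose dimension is bounded in terms of $B$. There are polynomially many such spaces. By a union bound, (8) holds for $W_l$ on all of them with probability tending to one.

Put $z=Z_l(\theta)/\|Z_l(\theta)\|$. The new vectors are $Y_l=M_zZ_l$, $\dot Y_l=M_z\dot Z_l$ and, for $l>j$, $R_l=M_z\sum_ia_{li}R_i$. By induction, $\langle Z_l(\theta),Z_l(\theta')\rangle\to K_l(t)$ and $\|\dot Z_l\|^2\to s_l$. Also by induction, $\dot Z_l(\theta)$ is asymptotically orthogonal to $z$, and $\sum_ia_{li}R_i$ is asymptotically orthogonal to all earlier features and tangents.

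The second estimate in (8) now shows that new tangents and responses are asymptotically orthogonal to the whole earlier space. It also gives $\langle b,Y_l\rangle=\langle b,\mathbf o\rangle\sqrt{q_l/\pi}+o(1)$ for bounded $b$ in that space. The first estimate, with the three values of $\Phi$, gives the claimed products among new vectors.

Finally, when $l=j$, the response $R_j$ is the $h$-th coordinate vector. Its product with $\mathbf o$ is $m^{-1/2}$. The second estimate, applied at layers $1,\dots,j$, makes it asymptotically orthogonal to their features and tangents. For the input, this is our assumption on the embedding. ∎

Any two inputs lie on a great circle, so part 1 proves (3). Let $R^{jh}=\sum_ia_{B+1,i}R_i$ be the response of the output. The readout contributes $K$ to the NTK, and $W_j$ contributes

$$\langle Z_j(\theta),Z_j(\theta')\rangle\cdot\frac2m\sum_h\chi_h(\theta)\chi_h(\theta')\langle R^{jh}(\theta),R^{jh}(\theta')\rangle.$$

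The law of large numbers gives $\frac2m\sum_h\chi_h(\theta)\chi_h(\theta')\to f'(C_j(t))$. With part 3, the sum over $j$ is the unrolled form of (4).

At $\theta=\theta'$, the limit of $\|R^{jh}\|^2$ is the sum, over paths from $B+1$ to $j$, of the products of squared coefficients. Therefore, uniformly,

$$\|\dot Z\|^2\to s,\qquad\|R^{jh}\|^2\to\varphi_js/s_j,\qquad\langle R^{jh},\dot Z\rangle\to0,\qquad(\dot Y_j)_h\to0.\tag{9}$$

### A.2 Proof of Theorem 4.1

The Jacobian claim is part of (9). On each arc $\ddot Z=-Z$. So the arcs contribute at most $\int\|Z\|/\|\dot Z\|\,d\theta=O_P(1)$ to $\mathrm{TC}$.

**Angles at kinks.** With probability tending to one, no $Z_j(\theta)$ vanishes. Expose the neurons one at a time. Almost surely on this event, each preactivation $g_{jh}=(W_jZ_j)_h$ has finitely many zeros, all simple, and none shared with an earlier neuron.

At a zero of $g_{jh}$, the tangent $\dot Z$ therefore jumps by $\sqrt{2/m}\,|\dot g_{jh}|\,R^{jh}$. The scalar factor is a one-sided value of $|(\dot Y_j)_h|$, so it tends uniformly to zero. By (9), the turning angle is

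$$\sqrt{2/m}\,|\dot g_{jh}|\,\big(\sqrt{\varphi_j/s_j}+o_P(1)\big),$$

uniformly over the kinks. Let $S_{jh}$ be the sum of $|\dot g_{jh}|$ over the zeros of $g_{jh}$. It suffices to prove

$$\frac1m\sum_hS_{jh}\to\sqrt{2\pi}\,s_j/\sqrt{q_j}\quad\text{in probability}.\tag{10}$$

Indeed, layer $j$ then contributes $2\sqrt\pi\,v_j\sqrt{\varphi_j}$ to $\mathrm{TC}/\sqrt m$.

We prove (10) by induction on $j$. Condition on the earlier layers, so that the $S_{jh}$ are i.i.d. in $h$. Write $S$ and $g$ for one copy.

**Mean.** On an arc cut out by the earlier layers, $\ddot g=-g$. Hence

$$2\sum_{g=0}|\dot g|=\big[\operatorname{sgn}(g)\dot g\big]_{\rm ends}+\int|g|\,d\theta.$$

Put $\rho=\|Z_j\|$. Then $\mathbb E|g|=\sqrt{2/\pi}\,\rho$ and $\mathbb E[\operatorname{sgn}(g)\dot g]=\sqrt{2/\pi}\,\dot\rho$. On the arc, $\ddot\rho+\rho=(\|\dot Z_j\|^2-\dot\rho^2)/\rho$. Summing over arcs and using Lemma A.2 gives

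$$\mathbb ES=\frac1{\sqrt{2\pi}}\int_0^{2\pi}\frac{\|\dot Z_j\|^2-\dot\rho^2}{\rho}\,d\theta\ \to\ \sqrt{2\pi}\,\frac{s_j}{\sqrt{q_j}}.$$

**Variance.** The derivative $\dot g$ has opposite signs at consecutive zeros. So $S$ is at most the total variation $\mathrm{TV}(\dot g)$. Minkowski's inequality gives $(\mathbb ES^3)^{1/3}\le2\,\mathrm{TV}(\dot Z_j)$.

Responses are uniformly bounded, so (10) for the earlier layers gives $\mathrm{TV}(\dot Z_j)=O_P(\sqrt m)$. Thus $\mathbb ES^2\le(\mathbb ES\cdot\mathbb ES^3)^{1/2}=O_P(m^{3/4})$. The average in (10) has conditional variance $O_P(m^{-1/4})$, and Chebyshev's inequality proves (10). ∎

## B Convergence

### B.1 Loss of Signal along the Random Path

Fix $t\in[-1,1)$. Put $\beta_0=1$ and

$$\alpha_j=\frac{1-C_j(t)}{v_j^2(1-t)}\ \ (1\le j\le B+1),\qquad\beta_j=\frac{1-f(C_j(t))}{v_j^2(1-t)}\ \ (1\le j\le B).$$

Equations (3) and (2) give

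$$\alpha_j=\sum_ip_{ji}\beta_i,\qquad\alpha_j-\beta_j\ge c_t\,v_j\beta_j^{3/2},\qquad c_t=0.3\sqrt{1-t}.\tag{11}$$

In particular $0<\beta_j\le\alpha_j\le1$.

We use the following form of optional stopping. Let $h$ be a function on the indices, and let $\tau\ge\tau'$ be the indices of the path at two stopping times. Then $\mathbb E[h_{\tau'}-h_\tau]$ is the expected sum of $\sum_ip_{ji}h_i-h_j$ over the visited $j$ with $\tau\ge j>\tau'$. For example,

$$\sum_{j=1}^B\varphi_j(\alpha_j-\beta_j)=1-\alpha_{B+1}\le1.\tag{12}$$

For $M\ge1$, define

$$V_0=1,\qquad V_j=\min\Big\{M\beta_j,\ \sum_ip_{ji}V_i\Big\}\ \ (1\le j\le B),\qquad V_{B+1}=\sum_ip_{B+1,i}V_i.$$

By induction, $\beta_j\le V_j\le1$ for $j\le B$.

**Lemma B.1** (Cost of Depth). *$D\le B(1-V_{B+1})+15A$, where $A=M^{3/2}/c_t\ge1$.*

*Proof.* Put $Q(l)=\sum_{l<j\le B}\varphi_j\big(\sum_ip_{ji}V_i-V_j\big)$. This is nonnegative, nonincreasing, and zero for $l\ge B$. Let $\tau_l$ be the first visited index that is at most $l$. For $1\le j\le B$, optional stopping gives

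$$\varphi_j(1-V_j)\le\mathbb E[1-V_{\tau_j}]=1-V_{B+1}-Q(j).$$

Since $v_j\le1$, summing yields

$$D\le B(1-V_{B+1})-\sum_{j\ge1}Q(j)+\sum_{j=1}^Bv_j\varphi_jV_j.\tag{13}$$

It remains to bound the last sum by $15A+\sum_{j\ge1}Q(j)$.

If $M\beta_j>1$, then (11) gives $v_j\le A(\alpha_j-\beta_j)$. By (12), these indices contribute at most $A$.

The other indices lie in the classes $I_r=\{j:4^{-r-1}<M\beta_j\le4^{-r}\}$ for $r\ge0$. Put $l_r=2^r\lceil4A\rceil$. The indices $j\le l_r$ in $I_r$ contribute at most $4^{-r}l_r$. Summed over $r$, this is at most $10A$.

For the remaining indices of $I_r$, we may assume $l_r<B$. By (11),

$$v_jV_j\le Mv_j\beta_j\le2^{r+1}A(\alpha_j-\beta_j).$$

Let $\tau'=\tau_{l_r}$, and let $\tau$ be the first visited index that lies in $I_r$ or is at most $l_r$. If $\tau\ne\tau'$, then $V_\tau\le4^{-r}$. Since $\beta_{\tau'}\le V_{\tau'}$, we obtain

$$\sum_{j\in I_r,\ j>l_r}\varphi_j(\alpha_j-\beta_j)\le\mathbb E[\beta_{\tau'}-\beta_\tau]\le\mathbb E[V_{\tau'}-V_\tau]+4^{-r}\le Q(l_r)+4^{-r}.$$

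These indices therefore contribute at most $\frac12l_rQ(l_r)+2^{1-r}A$. Monotonicity gives $\sum_r\frac12l_rQ(l_r)\le\sum_{j\ge1}Q(j)$, and $\sum_r2^{1-r}A=4A$. Adding the three contributions proves the lemma. ∎

### B.2 Replacing Layers by Constant Features

A **constant generator** with $L$ blocks starts from the input. Each block replaces the current feature by the sum of two independent layers applied to it. By (3), a block multiplies $q$ by $2+2/\pi$ and $s$ by $2$. The generator thus has $v^2=\varrho^L$, where $\varrho=\pi/(\pi+1)$. By (5), its normalized kernel tends uniformly to $1$.

By (4), a block maps the ratio $u=(G(1)-q)/q$ to $\varrho(1+u)$. So this ratio stays below $\pi$, a fact we use in Appendix C.

**Lemma B.2** (Comparison with the Optimum). *Take $t=0$ in the definition of $\beta$. Let $S\subseteq\{1,\dots,B\}$, and let $\tau$ be the first visited index in $S\cup\{0\}$. Then*

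$$\mathcal C\le\Lambda\,\mathbb P(\tau=0)+\|\mathbf K^{(0)}\|_{\rm op}\,\mathbb E\big[\beta_\tau\mathbb 1[\tau\in S]\big].$$

*Proof.* Keep the numbers $q_j$ fixed and modify recursion (3) in two ways. For each $i\in S$, replace the function $f(C_i)$ by the constant $1$ to obtain kernels $C_j^+$. Replace it by the constant $f(C_i(0))$ to obtain kernels $C_j^-$.

Composition with $f$ preserves the coefficientwise order of nonnegative power series. By induction, $C^+-C^-$ and $C-C^-$ have nonnegative coefficients, and $C^-(0)=C(0)$. So $C-C^-$ has no constant term, and its coefficients sum to $1-C^-(1)$.

By the Schur product theorem, every positive Hadamard power of $\mathbf K^{(0)}$ lies between $0$ and $\|\mathbf K^{(0)}\|_{\rm op}I$. Applying the kernels entrywise therefore gives

$$C(\mathbf K^{(0)})\preceq C^+(\mathbf K^{(0)})+(1-C^-(1))\,\|\mathbf K^{(0)}\|_{\rm op}I.\tag{14}$$

Put $y_j=(1-C_j^-(1))/v_j^2$. Since $1-f(u)\le1-u$,

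$$y_j\le\sum_{i\in S}p_{ji}\beta_i+\sum_{i\notin S\cup\{0\}}p_{ji}y_i.$$

Iterating gives $1-C^-(1)\le v^2\,\mathbb E[\beta_\tau\mathbb 1[\tau\in S]]$. In the same way, differentiating the recursion for $C^+$ at $1$ gives $(C^+)'(1)=v^2\,\mathbb P(\tau=0)$.

Now build a larger architecture. Feed each layer $i\in S$ from a new constant generator with $L$ blocks, scaled to squared norm $q_i$. All the original $q_j$ and all cross terms in (3) are unchanged. As $L\to\infty$, the normalized output kernel tends to $C^+$, and its derivative at $1$ tends to $(C^+)'(1)$.

Each of these architectures has convergence indicator at most $\Lambda$. Hence $\lambda_{\min}(C^+(\mathbf K^{(0)}))\le\Lambda v^2\,\mathbb P(\tau=0)$. Take least eigenvalues in (14) and divide by $v^2$. ∎

### B.3 Proof of Theorem 4.2

Cauchy–Schwarz gives $\mathcal E^2\le B^{-1}\sum_jv_j^2\varphi_j\le D/B$.

Let $t_*=1-\delta^2/2$ be the largest off-diagonal entry of $\mathbf K^{(0)}$. Then $\Lambda\le1-t_*\le\|\mathbf K^{(0)}\|_{\rm op}$.

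For (6), take $t=0$, $M=\|\mathbf K^{(0)}\|_{\rm op}/\Lambda\ge1$ and $S=\{1\le j\le B:V_j=M\beta_j\}$. Outside $S\cup\{0\}$ we have $V_j=\sum_ip_{ji}V_i$. Optional stopping and Lemma B.2 give

$$V_{B+1}=\mathbb P(\tau=0)+M\,\mathbb E\big[\beta_\tau\mathbb 1[\tau\in S]\big]\ge\mathcal C/\Lambda.$$

Lemma B.1 with $c_t=0.3$ now gives (6).

For (7), take $t=t_*$ and $M=1$. Then $V_j=\beta_j$ for $j\le B$. The closest pair gives $\lambda_{\min}(\mathbf K)\le K(1)-K(t_*)$, so $V_{B+1}=\alpha_{B+1}\ge2\mathcal C/\delta^2$. Apply Lemma B.1 and use $50\sqrt2<71$. ∎

### B.4 A Lower Bound on the Optimum

**Lemma B.3.** *Let $r_0=\lceil4\delta^{-2}\log(2N)\rceil$ and $n=\lceil14\sqrt{r_0}\rceil$. If $B>n$, then $\Lambda_B\ge1/(128n^2)$.*

*Proof.* Write the $n$-fold composition as $f^n(u)=\sum_rb_ru^r$. Then $b_r\ge0$ and $\sum_rrb_r=1$.

By (2), each application of $f$ increases $(1-u)^{-1/2}$ by at least $0.15$. So $1-f^n(0)\le45/n^2$, and $\sum_{r<r_0}rb_r\le45r_0/n^2<1/4$.

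For $\theta=1/(4n)$, the chain rule gives $(f^n)'(\cos\theta)\ge1-n\theta/\pi=1-1/(4\pi)$. Also $\cos^{r-1}\theta\le1/2$ for $r>32n^2$. Hence $\sum_{r>32n^2}rb_r\le1/(2\pi)<1/4$. Together these bounds give $\sum_{r\ge r_0}b_r\ge1/(64n^2)$.

By (2), the off-diagonal entries of $f(\mathbf K^{(0)})$ lie in $[0,1-\delta^2/4]$. By Gershgorin's theorem, its Hadamard powers of order $r\ge r_0$ have least eigenvalue at least $1/2$. The chain of $n+1$ layers has $s=1$ and kernel $f^n\circ f$, which proves the claim. ∎

## C Generalization

Write $\Gamma=G-K$. Along a plain chain, the angles $\theta_j=\arccos C_j(t)$ are nonincreasing. Since $f(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$, small angles satisfy

$$\frac1{\theta_{j+1}}=\frac1{\theta_j}+\frac1{3\pi}+O(\theta_j).\tag{15}$$

### C.1 Proof of Theorem 4.3

We combine three branches with disjoint layers. Superscripts mark their output quantities. Put $L=\lceil\sqrt B\rceil$.

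**Branch 1 (convergence).** Take integer architectures whose indicator $\mathcal C$ tends to $\Lambda$. Let them vary so slowly with $B$ that their number of layers $B_0$, their number of nodes, and $G^{(1)}(1)/s^{(1)}$ are eventually at most $\log B$.

**Branch 2 (curvature and spike).** Use $n=B-B_0-3L$ layers, with $Z_1=nx$, $Z_j=Y_{j-1}+x$ for $j\ge2$, and output $Y_n$. Then $q_j=s_j=n^2+j-1$ and $v_j=1$. By (4),

$$\Gamma^{(2)}(t)=\sum_{j=1}^nq_jC_j(t)\prod_{l=j}^nf'(C_l(t)).$$

Fix $t<1$ and put $u_j=1-C_j(t)$. The function $F(u)=1-f(1-u)$ is increasing. It satisfies $F(u)\ge u-u^{3/2}$, because $\arccos(1-u)\le\pi\sqrt{u/2}$. By (3),

$$u_j=(1-1/q_j)F(u_{j-1})+(1-t)/q_j.$$

For large $n$, induction gives $u_j\ge n^{-3/2}$ for all $j$. Indeed, at that level the gain is at least $(1-t)/(2n^2)$, while the loss is at most $n^{-9/4}+n^{-7/2}$.

So $0\le f'(C_j(t))\le1-n^{-3/4}/\pi$. A geometric sum gives $|\Gamma^{(2)}(t)|\le\pi n^{3/4}q^{(2)}$. Since $q_j/q_n\to1$ uniformly in $j$,

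$$\Gamma^{(2)}(t)/(nq^{(2)})\to\mathbb 1[t=1].\tag{16}$$

**Branch 3 (regression kernel).** Take a constant generator with $L$ blocks. Add a multiple of $x$ that makes up a fraction $(3\pi/L)^2$ of the total squared norm. Feed the sum to a plain chain of $L$ layers. This branch uses $3L$ layers and has $s^{(3)}/q^{(3)}=O(L^{-2})$.

Fix $t<1$ and put $r=\sqrt{2-2t}$. The chain starts at angle $\theta_1=(1+o(1))3\pi r/L$. By (15), uniformly for $j\le L$,

$$\theta_j=(1+o(1))\frac{3\pi r}{L+rj},\qquad\prod_{l=j}^L\Big(1-\frac{\theta_l}\pi\Big)=\Big(\frac{1+rj/L}{1+r}\Big)^3+o(1).$$

The generator's layers contribute at most $\pi q^{(3)}$ to $|\Gamma^{(3)}|$. Therefore

$$\frac{\Gamma^{(3)}(t)}{Lq^{(3)}}\to\int_0^1\Big(\frac{1+ru}{1+r}\Big)^3du=k(t).\tag{17}$$

This also holds at $t=1$, where both sides equal $1$ in the limit.

**Combination.** Sum the three outputs with weights $\omega_i\ge0$ given by

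$$\omega_1^2s^{(1)}=1-e^2,\qquad\omega_2^2q^{(2)}=e^2,\qquad\omega_3^2q^{(3)}=\mu e^2n/L.$$

Then $s=1+O(n/L^3)\to1$. Layer $j$ of branch 2 has $\varphi_j=e^2q_j/(q_ns)$, which tends to $e^2$ uniformly. The other branches have $o(B)$ layers, so $\mathcal E\to e$.

By (3), $K-\omega_1^2K^{(1)}$ has nonnegative coefficients. Hence $\liminf\mathcal C\ge(1-e^2)\Lambda$. Theorem 4.2 gives the matching upper limit.

By (4), $G=K+\sum_i\omega_i^2\Gamma^{(i)}$. Both $K$ and $\omega_1^2\Gamma^{(1)}$ are uniformly $O(\sqrt B)$. Equations (16) and (17) give

$$G(t)/(e^2n)\to\mathbb 1[t=1]+\mu k(t).$$

Each $(1+r)^{-i}$ with $i\ge1$ is a positive mixture of Laplace kernels $\exp(-ur)$, where $r=\|x-x'\|$. So $k$ is positive definite, and the bound on $\mathcal G$ follows.

**Node count.** The argument tolerates factors $1+o(1)$ in the three weights and in the multiple of $x$ in branch 3. After a common rescaling of the weights, these four numbers can be rounded to integers with $O(L)$ bits. Multiplication by such an integer takes $O(L)$ skip-only nodes, by repeated doubling and adding. Branch 2 takes $n+O(\log n)$ nodes, and everything else takes $O(L)$. ∎

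### C.2 Proof of Corollary 4.4

The training inputs are almost surely distinct. Fix the sample, and let $\mathbf k$ be its kernel matrix for $k$. The NTK interpolant is $x\mapsto\sum_aG(x\cdot x_a)(\mathbf G^{-1}y)_a$. Away from the training inputs, Theorem 4.3 shows that it converges to

$$\sum_ak(x\cdot x_a)\big((\mathbf k+\mu^{-1}I)^{-1}y\big)_a.$$

Since $|G(t)|\le G(1)$, the interpolants are uniformly bounded for large $B$. Their risks therefore converge by dominated convergence. The limit function minimizes $N^{-1}\sum_a(y_a-h(x_a))^2+\lambda_N\|h\|_k^2$, where $\lambda_N=1/(\mu N)=N^{-1/5}$.

Laplace kernels have strictly positive Fourier transforms. So $k$ gives positive energy to every nonzero signed measure on the sphere, and it is universal by the Hahn–Banach theorem.

For squared loss, Theorem 12 of Christmann and Steinwart (2007) states the following. Suppose the kernel is universal on a compact subset of Euclidean space, $\mathbb Ey^2<\infty$, $\lambda_N\to0$ and $N\lambda_N^4\to\infty$. Then the risk of this minimizer tends in probability to the Bayes risk. All these hypotheses hold here. ∎

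## D Onset of the Conflict

### D.1 Proof of Theorem 4.7

**Part 1.** For $c_1$ large enough, Lemma B.3 applies. It gives $\Lambda_B\ge c_2\delta^2/\log N$ with an absolute constant $c_2>0$. By (7) and the hypotheses,

$$\mathcal C\le\frac{\delta^2}2\Big(1-\mathcal E^2+\frac{71}{B\delta}\Big)\le\frac{73\,\delta^2}{2c_1\log N}.$$

This is at most $\Lambda_B/2$ once $c_1\ge73/c_2$.

**Part 2.** Let $\theta$ be the angle between the two inputs, and put $t=\cos\theta$. We may assume that $B\theta$ is small, since otherwise the claim is trivial for large $c_1$.

For the chain, $\mathcal E=1$, and (15) gives $\theta_j=\theta(1-O(B\theta))$ for $j\le B+1$. Hence $\mathcal C=(1-t)(1-O(B\theta))$, while $\Lambda_B\le1-t$. Moreover,

$$\mathcal G=1-\frac1{B+1}\sum_{j=1}^{B+1}\cos\theta_j\prod_{l=j}^B\Big(1-\frac{\theta_l}\pi\Big)=\frac{B\theta}{2\pi}+O(B^2\theta^2).$$

It remains to bound $\gamma_B$. For any architecture, induction in (4) gives $G_j(1)\le jq_j$. We claim that

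$$1-\frac{G_j(t)}{G_j(1)}\le1-t+\frac{(j-1)\theta}{2\pi}.$$

By (5), $C_i(t)\ge t$, so $f'(C_i(t))\ge1-\theta/\pi$. If the claim holds for all $i<j$, then (4) gives

$$G_j(1)-G_j(t)\le(1-t)\,G_j(1)+\big(G_j(1)-q_j\big)\frac{j\theta}{2\pi}.$$

Since $G_j(1)-q_j\le(1-1/j)G_j(1)$, the claim follows for $j$.

Thus $\gamma_B\le B\theta/(2\pi)+\theta^2/2$. All three scores of the chain are at least $1-O(B\theta)$, and $\theta\le\pi\delta/2$. ∎
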